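\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ol}{\overline}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gr}{Gr}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\title{Strong convergence of the inertial ADMM\\ does not depend on its parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
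\maketitle

\noindent\textbf{Abstract.} In Hilbert spaces the inertial ADMM of Bo\c{t} and Csetnek converges, in general, only weakly. We ask whether, on a given convex problem, strong convergence can be gained or lost by tuning the method, and we show that it cannot. If the primal iterates, or the multipliers, converge strongly from every starting point for one admissible choice of the penalty, inertial and relaxation parameters, then they do so for all of them. For the underlying Douglas--Rachford method with arbitrary maximally monotone operators, inertia, relaxation and the order of the operators are immaterial as well. The step size, however, is not: the step sizes for which strong convergence fails can form any countable set. We also compare the algorithms available for a finite sum of convex functions.

\section{Introduction}

Let $\HH$ and $\GG$ be real Hilbert spaces. The convex optimization problem
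\begin{equation}\label{prim}
\inf_{x\in\HH}\{f(x)+g(Lx)\},
\end{equation}
in which $f$ and $g$ are proper, convex and lower semicontinuous and $L:\HH\to\GG$ is bounded and linear, is commonly solved by the \emph{alternating direction method of multipliers} (ADMM). For a penalty parameter $\gamma>0$, one step of this method minimizes
$$f(x)+g(z)+\la y,Lx-z\ra+\frac\gamma2\|Lx-z\|^2$$
with respect to $x$, then with respect to $z$, and finally adds $\gamma(Lx-z)$ to the multiplier $y$.

ADMM is the Douglas--Rachford method applied to the dual problem \cite{gabay,ecb}. Using this link and the inertial Douglas--Rachford scheme of \cite{bch}, Bo\c{t} and Csetnek \cite{bc} equipped ADMM with inertial parameters $(\alpha_k)$ and relaxation parameters $(\lambda_k)$. They proved that the iterates converge weakly, and that the multipliers converge strongly when $g^*$ is uniformly convex. For sums of functions they obtained two algorithms, which differ in the order of $f$ and $g$. Strong convergence does not hold in general. This follows from G\"uler's example for the proximal point algorithm \cite{guler}; examples designed for the Douglas--Rachford method are given in \cite{bui-comb,blw}.

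The user of the method thus chooses $\gamma$, $(\alpha_k)$, $(\lambda_k)$ and an order. In this paper we fix the problem and ask: \emph{can one choice converge strongly from every starting point while another one does not?} We prove that the answer is no, for the primal iterates and for the multipliers separately (Theorem~\ref{main}). To our knowledge this is new even for the classical ADMM with two different penalty parameters. Unlike weak convergence, it is not inherited from a theorem on monotone inclusions: there are maximally monotone operators for which the Douglas--Rachford method converges strongly from every starting point exactly when the step size is irrational (Theorem~\ref{ex-mon}).

The closest earlier results belong to the theory of asymptotic equivalence, from which we take the idea of following an orbit of one system by an orbit of another one that is started late; see \cite{passty,mk,guler} and the survey \cite[Section 8]{ps}. That theory compares the flow of an operator with its proximal, forward or forward-backward discretizations \cite{ps,cp1,cp2}. These comparisons require either square summable step sizes or an operator that has a potential. Neither is available here, since the relaxation parameters stay away from zero and the Douglas--Rachford operator is in general not a gradient. Moreover, changing $\gamma$ or the order changes the operator itself. The two orders are known to be equivalent when one function is quadratic \cite{yy} or one operator is the normal cone of an affine subspace \cite{bm}.

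Our approach uses curves that solve the Douglas--Rachford flow up to errors which are only square integrable. We show that every run of the inertial method produces such a curve, and that every such curve is followed for all large times by some run. Averaging the past iterates yields a curve for the opposite order. Contracting the primal or the dual iterates towards a solution yields, for convex problems, a curve for another penalty parameter.

Section~\ref{prel} collects notation and a stability estimate. Section~\ref{sec-dr} treats inertia, relaxation and order for monotone operators, and Section~\ref{sec-admm} contains the main theorem. Section~\ref{sec-ex} shows by two examples where its validity ends. The last section deals with finite sums of convex functions.

\section{Preliminaries}\label{prel}

Our terminology is that of \cite{book}. We write $\Gamma(\GG)$ for the class of proper, convex and lower semicontinuous functions on $\GG$, $\delta_K$ and $N_K$ for the indicator function and the normal cone of a set $K$, and $J_B=(\id+B)^{-1}$ for the resolvent of $B$. The spaces of integrable and of square integrable functions on $[0,+\infty)$ are denoted by $\LL^1$ and $\LL^2$. The letter $C$ stands for constants that may change from line to line.

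The \emph{Fitzpatrick function} \cite{fitz} of a maximally monotone operator $B$ is
$$F_B(y,z)=\sup_{(y',z')\in\gr B}\{\la y,z'\ra+\la y',z\ra-\la y',z'\ra\}.$$
It is convex and satisfies $F_B(y,z)\geq\la y,z\ra$, with equality on $\gr B$. By definition,
\begin{equation}\label{fitz}
\la y'-y,z'-z\ra\geq\la y,z\ra-F_B(y,z)\quad\forall (y',z')\in\gr B.
\end{equation}
For $\psi\in\Gamma(\GG)$, the Fenchel--Young inequality gives $F_{\partial\psi}(y,z)\leq\psi(y)+\psi^*(z)$.

Let $A,B:\GG\rightrightarrows\GG$ be maximally monotone with $\zer(A+B)\neq\varnothing$, and let $\gamma>0$. We define the Lipschitz continuous maps
$$Y=J_{\gamma B},\quad Z=\gamma^{-1}(\id-Y),\quad V=J_{\gamma A}(2Y-\id),\quad G=Y-V,\quad X=Z-\gamma^{-1}G.$$
Then $Zu\in B(Yu)$ and $-Xu\in A(Vu)$ for all $u$, and $T=\id-G=V+\gamma Z$ is the Douglas--Rachford operator. Any vectors with $a=y-v=\gamma(z-x)$ satisfy
\begin{equation}\label{ident}
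\la a,v+\gamma z\ra=\gamma\big(\la y,z\ra-\la v,x\ra\big).
\end{equation}
Applied to differences, this identity gives the well-known inequality
\begin{equation}\label{firm}
\la Gu-Gu',Tu-Tu'\ra\geq0\quad\forall u,u'\in\GG.
\end{equation}

The inertial Douglas--Rachford scheme of \cite{bch} with \emph{starting point} $w^0=w^1\in\GG$ is
\begin{equation}\label{idr}
u^k=w^k+\alpha_k(w^k-w^{k-1}),\qquad w^{k+1}=u^k-\lambda_kGu^k\qquad\forall k\geq1.
\end{equation}
We call its sequences, together with $(y^k,z^k,v^k,x^k)=(Yu^k,Zu^k,Vu^k,Xu^k)$, a \emph{run}. A run is \emph{classical} if $\alpha_k=0$ and $\lambda_k=1$ for all $k$. Throughout the paper the parameters are \emph{admissible}, by which we mean that $(\alpha_k)$ is nondecreasing and
\begin{equation}\label{adm}
0\leq\alpha_k\leq\alpha<1,\qquad \inf_k\lambda_k>0,\qquad \frac2{\sup_k\lambda_k}-1>\frac{\alpha(1+\alpha)}{(1-\alpha)^2}.
\end{equation}

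\begin{remark}\label{rem-par}
For constant parameters, \eqref{adm} is the condition of Attouch and Cabot \cite{ac}. It covers all the parameters allowed in \cite{bc,bch}. There one asks that $0<\lambda\leq\lambda_k\leq\Lambda$, where
$$\Lambda=\frac{2(\delta-\alpha Q)}{\delta(1+Q)},\qquad Q=\alpha(1+\alpha+\delta)+\sigma,\qquad\sigma,\delta>0.$$
The number $2/\Lambda-1=Q(\delta+\alpha)/(\delta-\alpha Q)$ is strictly larger than its value for $\sigma=0$. With $\kappa=\delta(1-\alpha)-\alpha^2>0$, that value is
$$\frac{\alpha}{(1-\alpha)^2(1+\alpha)}\cdot\frac{(\kappa+\alpha)(\kappa+1)}{\kappa},$$
and the last factor is at least $(1+\sqrt\alpha)^2\geq(1+\alpha)^2$.
\end{remark}

\begin{remark}\label{rem-norm}
Choose $\ol v,\ol z$ with $\ol z\in B\ol v$ and $-\ol z\in A\ol v$. Replacing $B$ by $B(\cdot+\ol v)-\ol z$ and $A$ by $A(\cdot+\ol v)+\ol z$ subtracts $\ol v$ from $y^k,v^k$, subtracts $\ol z$ from $z^k,x^k$, and subtracts $\ol v+\gamma\ol z$ from $w^k,u^k$. In this section and the next we therefore assume that $0\in A0\cap B0$. Then $G0=0$, and $F_A,F_B$ are nonnegative and vanish at the origin.
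\end{remark}

The following estimate adapts the Lyapunov argument of Alvarez and Attouch \cite{aa}.

\begin{lemma}\label{stab}
There are $\eta\in(0,1)$ and $C>0$, depending only on the parameters, with the following property. Let $d^0=d^1$, $\hat d^k=d^k+\alpha_k(d^k-d^{k-1})$ and $d^{k+1}=\hat d^k-\lambda_kb^k$ for $k\geq1$. Then:
\begin{enumerate}
\item[(i)] $(1-\alpha)^2\sum_{k=1}^n\|d^{k+1}-d^k\|^2\leq\sum_{k=1}^n\|\lambda_kb^k\|^2$ for all $n$;
\item[(ii)] if $\la b^k,\hat d^k\ra\geq(1-\eta)\|b^k\|^2-\eps_k$ and $\eps_k\geq0$ for all $k$, then
$$\sup_k\|\hat d^k\|^2+\sum_k\|b^k\|^2\leq C\Big(\|d^1\|^2+\sum_k\eps_k\Big).$$
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (i) follows from $d^{k+1}-d^k=\alpha_k(d^k-d^{k-1})-\lambda_kb^k$ and Minkowski's inequality. For (ii), put $\beta=\alpha(1+\alpha)/(1-\alpha)^2$ and choose $\eta$ such that $2(1-\eta)/\lambda_k-1\geq\beta+\eta$ for all $k$. Let $\phi_k=\|d^k\|^2$. Expanding $\|\hat d^k-\lambda_kb^k\|^2$ and using $\lambda_k<2$, we get
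$$\phi_{k+1}-\phi_k\leq\alpha_k(\phi_k-\phi_{k-1})+\alpha(1+\alpha)\|d^k-d^{k-1}\|^2-(\beta+\eta)\|\lambda_kb^k\|^2+4\eps_k.$$
Since $(\alpha_k)$ is nondecreasing, $\sum_{k=1}^n\alpha_k(\phi_k-\phi_{k-1})\leq\alpha\phi_n$. Summation and (i) yield
$$\phi_{n+1}+\eta\sum_{k=1}^n\|\lambda_kb^k\|^2\leq\alpha\phi_n+\phi_1+4\sum_k\eps_k.$$
By induction $\phi_n\leq(\phi_1+4\sum_k\eps_k)/(1-\alpha)$, and (ii) follows.
\end{proof}

\section{Inertial Douglas--Rachford splitting}\label{sec-dr}

We study the following two properties of the scheme \eqref{idr}:
\begin{itemize}
\item[$(S_y)$] the sequence $(y^k)$ converges strongly for every starting point;
\item[$(S_z)$] the sequence $(z^k)$ converges strongly for every starting point.
\end{itemize}
We will express them through a notion in which $(\alpha_k)$ and $(\lambda_k)$ do not appear.

\begin{definition}\label{def}
A bounded, locally absolutely continuous curve $p:[0,+\infty)\to\GG$ with $a:=-\dot p\in\LL^2$ is a \emph{quasi-trajectory} if there are functions $q$ and $\eps\geq0$, with $q-p\in\LL^2$ and $\eps\in\LL^1$, such that for almost every $t$
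\begin{equation}\label{quasi}
\la Gu-a(t),Tu-q(t)\ra\geq-\eps(t)(1+\|u\|)\quad\forall u\in\GG.
\end{equation}
\end{definition}

\begin{remark}\label{rem-quasi}
Let $p$ be bounded and $a=-\dot p\in\LL^2$. If $a(t)=Gu(t)$ for some function $u$ with $u-p\in\LL^2$, then $p$ is a quasi-trajectory: by \eqref{firm} one can take $q=u-a$ and $\eps=0$. We also note that, for any $q$ with $q-p\in\LL^2$,
\begin{equation}\label{energy}
\int_0^\tau\la a,q\ra=\frac12\|p(0)\|^2-\frac12\|p(\tau)\|^2+\int_0^\tau\la a,q-p\ra\quad\text{is bounded in }\tau.
\end{equation}
\end{remark}

The parameters determine the clock by which a run is compared with a curve. With the weights $s_k$ used in \cite{ac}, set
$$s_k=1+\alpha_{k+1}+\alpha_{k+1}\alpha_{k+2}+\cdots,\qquad t_1=0,\qquad t_{k+1}=t_k+\lambda_ks_k,\qquad I_k=[t_k,t_{k+1}).$$
Since $1\leq s_k\leq1/(1-\alpha)$, the lengths $|I_k|$ are bounded and bounded away from zero.

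\begin{lemma}\label{clock}
Let $a=-\dot p\in\LL^2$, and let $\ol a^k$ be the mean of $a$ over $I_k$. Define $\ol w^0=\ol w^1=p(0)$, $\ol u^k=\ol w^k+\alpha_k(\ol w^k-\ol w^{k-1})$ and $\ol w^{k+1}=\ol u^k-\lambda_k\ol a^k$. Then, with $C$ depending only on the parameters,
$$\sum_k\Big(\|\ol a^k\|^2+\sup_{t\in I_k}\|\ol u^k-p(t)\|^2\Big)\leq C\int_0^\infty\|a\|^2.$$
\end{lemma}

\begin{proof}
Put $p^k=\ol w^k+\alpha_ks_k(\ol w^k-\ol w^{k-1})$. From $s_k=1+\alpha_{k+1}s_{k+1}$ we obtain
$$p^{k+1}=\ol w^k+s_k(\ol w^{k+1}-\ol w^k)=p^k-\lambda_ks_k\ol a^k.$$
Hence $p^k=p(t_k)$ and $\ol u^k-p(t_k)=\alpha_k(1-s_k)(\ol w^k-\ol w^{k-1})$. For $t\in I_k$, both $\|\ol a^k\|^2$ and $\|p(t)-p(t_k)\|^2$ are at most $C\int_{I_k}\|a\|^2$. It remains to apply Lemma~\ref{stab}(i).
\end{proof}

\begin{lemma}\label{run}
Every run is bounded and satisfies
$$\sum_k\|Gu^k\|^2+\sum_k\la y^k,z^k\ra+\sum_k\la v^k,-x^k\ra<+\infty,$$
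all terms being nonnegative. The curve $p$ with $p(0)=w^1$ and $\dot p=-Gu^k$ on $I_k$ is a quasi-trajectory, and $\sum_k\sup_{t\in I_k}\|u^k-p(t)\|^2<+\infty$.
\end{lemma}

\begin{proof}
By \eqref{firm} we have $\la Gu^k,u^k\ra\geq\|Gu^k\|^2$. Lemma~\ref{stab}(ii) therefore gives
\begin{equation}\label{bound}
\sup_k\|u^k\|^2+\sum_k\|Gu^k\|^2\leq C\|w^1\|^2.
\end{equation}
For the curve $p$ we have $\ol u^k=u^k$ in Lemma~\ref{clock}. This proves the last claim and, by Remark~\ref{rem-quasi}, that $p$ is a quasi-trajectory with $q=Tu^k$ on $I_k$. By \eqref{ident}, $\la a,q\ra=\gamma(\la y^k,z^k\ra+\la v^k,-x^k\ra)$ on $I_k$. Both terms are nonnegative by monotonicity, so they are summable by \eqref{energy}.
\end{proof}

Conversely, every quasi-trajectory is eventually followed by a run.

\begin{theorem}\label{shadow}
Let $p$ be a quasi-trajectory and, for $\tau\geq0$, let $(u^k_\tau)$ be the run with starting point $p(\tau)$. Then
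$$\lim_{\tau\to+\infty}\ \sup_{k\geq1}\ \sup_{t\in I_k}\|u^k_\tau-p(\tau+t)\|=0.$$
\end{theorem}

\begin{proof}
Let $E=\int_0^\infty(\|a\|^2+\|q-p\|^2+\eps)$. We show that, for $\tau=0$, the square of the supremum is at most $CE$, where $C$ depends only on the parameters and on a bound for $\|p\|$. Applying this to $p(\tau+\cdot)$ proves the theorem.

Write $u^k=u^k_0$. By \eqref{bound}, $\|u^k\|\leq C$. With the sequences of Lemma~\ref{clock}, the differences
$$d^k=w^k-\ol w^k,\qquad\hat d^k=u^k-\ol u^k,\qquad b^k=Gu^k-\ol a^k$$
satisfy the recursion of Lemma~\ref{stab}, and $d^0=d^1=0$. For $t\in I_k$ put
$$e(t)=\ol a^k-a(t),\qquad r(t)=\ol u^k-\ol a^k-q(t).$$
Lemma~\ref{clock} gives $\int_0^\infty(\|e\|^2+\|r\|^2)\leq CE$. For $u=u^k$, inequality \eqref{quasi} yields
$$\la b^k+e(t),\hat d^k-b^k+r(t)\ra\geq-C\eps(t)\quad\text{for almost every }t\in I_k.$$
We average over $I_k$. The term $\la e(t),\hat d^k-b^k\ra$ disappears, because $e$ has mean zero on $I_k$. Young's inequality then gives
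$$\la b^k,\hat d^k\ra\geq(1-\eta)\|b^k\|^2-\eps_k,\qquad\eps_k=\frac1{|I_k|}\int_{I_k}\Big(\frac{\|r\|^2}{4\eta}+\|e\|\|r\|+C\eps\Big).$$
Since $\sum_k\eps_k\leq CE$, Lemma~\ref{stab}(ii) shows that $\sup_k\|u^k-\ol u^k\|^2\leq CE$. One more application of Lemma~\ref{clock} completes the proof.
\end{proof}

The next lemma builds quasi-trajectories from points that need not lie on the graphs of $A$ and $B$.

\begin{lemma}\label{crit}
Divide $[0,+\infty)$ into consecutive intervals whose lengths are bounded and bounded away from zero. Let $y,z,v,x,a$ be bounded functions with constant values $y^k,z^k,v^k,x^k,a^k$ on the $k$-th interval, and let $p$ be a bounded curve with $\dot p=-a$. Suppose that
\begin{enumerate}
\item[(a)] $a\in\LL^2$ and $y+\gamma z-p\in\LL^2$;
\item[(b)] $y-v-a\in\LL^1$ and $\gamma(z-x)-a\in\LL^1$;
\item[(c)] $\Phi:=F_B(y,z)+F_A(v,-x)\in\LL^1$.
\end{enumerate}
Then $p$ is a quasi-trajectory, $Y(y^k+\gamma z^k)-y^k\to0$ and $Z(y^k+\gamma z^k)-z^k\to0$.
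\end{lemma}

\begin{proof}
Put $\hat v=y-a$, $\hat x=z-a/\gamma$ and $q=\hat v+\gamma z$. Then $q-p\in\LL^2$ and $\rho:=\|v-\hat v\|+\|x-\hat x\|\in\LL^1$. The functions
$$\eps_B=F_B(y,z)-\la y,z\ra,\qquad\eps_A=F_A(v,-x)+\la v,x\ra$$
are nonnegative, and \eqref{ident} gives $\eps_A+\eps_B\leq\Phi-\gamma^{-1}\la a,q\ra+C\rho$. By \eqref{energy} they belong to $\LL^1$. For every $u$, relations \eqref{ident} and \eqref{fitz} give
\begin{align*}
\la Gu-a,Tu-q\ra&=\gamma\la Yu-y,Zu-z\ra-\gamma\la Vu-\hat v,Xu-\hat x\ra\\
&\geq-\gamma(\eps_B+\eps_A)-C\rho\,(1+\|u\|).
\end{align*}
Thus $p$ is a quasi-trajectory. For $u=y+\gamma z$ we have $Zu-z=-(Yu-y)/\gamma$, so \eqref{fitz} yields $\|Yu-y\|^2\leq\gamma\eps_B$. Finally, the values of the integrable step function $\eps_B$ tend to zero.
\end{proof}

\begin{theorem}\label{th-dr}
Fix $\gamma>0$. The following statements hold, and they remain true with $(S_z)$ and $Z$ in place of $(S_y)$ and $Y$:
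\begin{enumerate}
\item[(i)] $(S_y)$ holds if and only if $Yp(t)$ converges strongly as $t\to+\infty$ for every quasi-trajectory $p$;
\item[(ii)] $(S_y)$ does not depend on the admissible sequences $(\alpha_k)$ and $(\lambda_k)$;
\item[(iii)] $(S_y)$ holds for the pair $(A,B)$ if and only if it holds for the pair $(B,A)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The condition in (i) is sufficient by Lemma~\ref{run}. Conversely, assume $(S_y)$ and let $p$ be a quasi-trajectory. Given $\eps>0$, choose $\tau$ such that the supremum in Theorem~\ref{shadow} is at most $\eps$. As $(Yu^k_\tau)$ converges and $Y$ is nonexpansive, $\limsup_{t,t'\to+\infty}\|Yp(t)-Yp(t')\|\leq2\eps$. Hence $Yp(t)$ converges. The same argument applies to the Lipschitz map $Z$. This proves (i), and (ii) follows.

For (iii) we replace $A,B$ by $\gamma A,\gamma B$, so that $\gamma=1$. Take a classical run for $(A,B)$. It satisfies
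$$w^k=y^k+z^k,\qquad v^k+x^k=2w^{k+1}-w^k,\qquad v^k-x^k=y^k-z^k.$$
Starting from $\tilde v^1=\tilde x^1=0$, define the averages
\begin{equation}\label{avg}
\tilde v^{k+1}=\tfrac12(\tilde v^k+v^k),\qquad\tilde x^{k+1}=\tfrac12(\tilde x^k+x^k).
\end{equation}
The vectors $e^k=\tilde v^k+\tilde x^k-w^k$ satisfy $e^{k+1}=e^k/2$. Since $\|y^{k+1}-y^k\|\leq\|Gw^k\|$, we have
$$\|\tilde v^{k+1}-y^{k+1}\|\leq\tfrac12\|\tilde v^k-y^k\|+\tfrac32\|Gw^k\|.$$
Thus $\tilde v^k-y^k$ is square summable, and so is $\tilde x^k-z^k=e^k-(\tilde v^k-y^k)$.

We apply Lemma~\ref{crit} to the pair $(B,A)$, with the functions whose values on $[k-1,k)$ are
$$(y',z',v',x')=(\tilde v^k,-\tilde x^k,y^k,-z^k).$$
As curve we take the piecewise affine $p'$ with $p'(k-1)=\tilde v^k-\tilde x^k$. On $[k-1,k)$,
$$a'=-\dot p'=\tfrac12(\tilde v^k-y^k)-\tfrac12(\tilde x^k-z^k),\qquad y'-v'-a'=\tfrac12e^k,\qquad z'-x'-a'=-\tfrac12e^k.$$
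This proves (a) and (b). Moreover, $F_B(y^k,z^k)=\la y^k,z^k\ra$ and, by convexity,
\begin{equation}\label{avg-fitz}
F_A(\tilde v^{k+1},-\tilde x^{k+1})\leq\tfrac12F_A(\tilde v^k,-\tilde x^k)+\tfrac12\la v^k,-x^k\ra.
\end{equation}
Hence (c) follows from Lemma~\ref{run}.

If $(B,A)$ has property $(S_y)$, then (i) and Lemma~\ref{crit} show that $(\tilde v^k)$ converges strongly, and therefore so does $(y^k)$. If $(B,A)$ has property $(S_z)$, the same holds for $(\tilde x^k)$ and $(z^k)$. The converse implications follow by symmetry.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{shadow} and the construction of $p$ in Lemma~\ref{run} use only \eqref{firm} and $G0=0$. They therefore apply to $G=(\id-N)/2$ for any nonexpansive $N:\GG\to\GG$ with a fixed point, placed at the origin. In particular, whether the Krasnosel'ski\u{\i}--Mann iteration of $N$ converges strongly from every point does not depend on its constant relaxation parameter in $(0,1)$.
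\end{remark}

\section{Inertial ADMM}\label{sec-admm}

We now turn to convex problems, for which the penalty parameter can be changed as well.

\begin{problem}\label{pb}
Let $f\in\Gamma(\HH)$ and $g\in\Gamma(\GG)$, and let $L:\HH\to\GG$ be linear and continuous, with
$$(H)\qquad\inf_{\|x\|=1}\|Lx\|>0.$$
We consider problem \eqref{prim} and assume that some pair $(\ol x,\ol v)$ satisfies the optimality conditions
\begin{equation}\label{kkt}
-L^*\ol v\in\partial f(\ol x),\qquad\ol v\in\partial g(L\ol x).
\end{equation}
\end{problem}

\begin{algorithm}\label{alg}
Choose $w^0=w^1\in\GG$ and parameters $\pi=(\gamma,(\alpha_k),(\lambda_k))$, with $\gamma>0$ and admissible sequences $(\alpha_k),(\lambda_k)$. For $k\geq1$ compute
\begin{align*}
u^k&=w^k+\alpha_k(w^k-w^{k-1}),\\
z^k&=\argmin_{z\in\GG}\Big\{g(z)-\la u^k,z\ra+\frac\gamma2\|z\|^2\Big\},\qquad y^k=u^k-\gamma z^k,\\
x^k&=\argmin_{x\in\HH}\Big\{f(x)+\la y^k,Lx\ra+\frac\gamma2\|Lx-z^k\|^2\Big\},\\
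w^{k+1}&=u^k+\lambda_k\gamma(Lx^k-z^k).
\end{align*}
\end{algorithm}

\begin{remark}\label{rem-admm}
With $v^k=y^k+\gamma(Lx^k-z^k)$, the two minimizations give $y^k\in\partial g(z^k)$ and $-L^*v^k\in\partial f(x^k)$. Thus Algorithm~\ref{alg} is the scheme \eqref{idr} for
$$A=\partial(f^*\circ(-L^*)),\qquad B=\partial g^*,$$
and $Xu^k=Lx^k$. Since $Lx^k-z^k\to0$ and $(H)$ holds, $(x^k)$ converges strongly if and only if $(z^k)$ does.

This is the inertial ADMM of \cite{bc} in other variables. As the proof of the main theorem of \cite{bc} shows, the vectors $x^{k+1}$, $z^k+\ol z^k$, $y^k$, $y^k+\gamma z^k$ ($k\geq2$) of that paper are, after a shift of the index, our $x^k$, $z^k$, $y^k$, $w^k$. The initialization $\lambda_1=\alpha_1=0$ used there produces every starting point. The hypotheses of \cite{bc} imply those of Problem~\ref{pb}.
\end{remark}

The following theorem answers the question of the introduction.

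\begin{theorem}\label{main}
In Problem~\ref{pb}, consider Algorithm~\ref{alg} with two choices of parameters $\pi$ and $\pi'$. Put $\mu=\gamma'/\max\{\gamma,\gamma'\}$ and $\nu=\gamma/\max\{\gamma,\gamma'\}$. Then:
\begin{enumerate}
\item[(i)] $(x^k)$ converges strongly for every starting point under $\pi$ if and only if it does so under $\pi'$;
\item[(ii)] $(y^k)$ converges strongly for every starting point under $\pi$ if and only if it does so under $\pi'$;
\item[(iii)] if $\HH=\GG$ and $L=\id$, neither property is affected by interchanging $f$ and $g$;
\item[(iv)] for every run $(x^k,y^k)$ under $\pi$, every solution $(\ol x,\ol v)$ of \eqref{kkt} and every $\eps>0$, there are a run $(x'^j,y'^j)$ under $\pi'$ and indices $j(k)\to+\infty$ such that
$$\limsup_{k\to+\infty}\Big(\|x'^{j(k)}-\ol x-\nu(x^k-\ol x)\|+\|y'^{j(k)}-\ol v-\mu(y^k-\ol v)\|\Big)\leq\eps.$$
\end{enumerate}
\end{theorem}

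\begin{proof}
We begin with (iv). We carry out the translation of Remark~\ref{rem-norm} with $\ol z=L\ol x$, and we write $x^k$ for $x^k-\ol x$. The translated operators are still subdifferentials, say $A=\partial\varphi$ and $B=\partial\psi$ with $\varphi(0)=\psi(0)=0$. Because $0\in A0\cap B0$, the convex functions $\varphi,\psi,\varphi^*,\psi^*$ are nonnegative and vanish at the origin. Since $\mu,\nu\in(0,1]$, it follows that
\begin{equation}\label{scale}
F_B(\mu y^k,\nu z^k)\leq\psi(\mu y^k)+\psi^*(\nu z^k)\leq\psi(y^k)+\psi^*(z^k)=\la y^k,z^k\ra.
\end{equation}
In the same way $F_A(\mu v^k,-\nu Lx^k)\leq\la v^k,-Lx^k\ra$. By Lemma~\ref{run}, both bounds are summable. Furthermore, $\gamma'\nu=\gamma\mu$, so that
$$\mu y^k-\mu v^k=\gamma'(\nu z^k-\nu Lx^k)=\mu Gu^k,\qquad\mu y^k+\gamma'\nu z^k=\mu u^k.$$
Let $p$ be the curve that Lemma~\ref{run} associates with the given run, and mark the objects belonging to $\pi'$ by primes. We have just checked the hypotheses of Lemma~\ref{crit} for the step size $\gamma'$, the curve $\mu p$ and the values $\mu y^k,\nu z^k,\mu v^k,\nu Lx^k,\mu Gu^k$ on $I_k$. Hence $\mu p$ is a quasi-trajectory for $G'$, and
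\begin{equation}\label{close}
Y'(\mu u^k)-\mu y^k\to0,\qquad Z'(\mu u^k)-\nu z^k\to0.
\end{equation}

Start a run under $\pi'$ at $\mu p(\tau)$ and, for $t_k\geq\tau$, define $j(k)$ by $t_k-\tau\in I'_{j(k)}$. Since $p(t_k)-u^k\to0$, Theorem~\ref{shadow} shows that $\limsup_k\|u'^{j(k)}-\mu u^k\|$ tends to zero as $\tau\to+\infty$. By \eqref{close}, the same is true of
$$\limsup_{k\to+\infty}\big(\|z'^{j(k)}-\nu z^k\|+\|y'^{j(k)}-\mu y^k\|\big).$$
Statement (iv) now follows from $Lx^k-z^k\to0$, $Lx'^j-z'^j\to0$ and $(H)$.

If $(x'^j)$ converges strongly for every starting point, then (iv) gives $\limsup_{k,l\to+\infty}\|x^k-x^l\|\leq2\eps/\nu$ for every $\eps>0$. Thus $(x^k)$ is a Cauchy sequence. By symmetry this proves (i), and (ii) is proved in the same way.

Finally, for $L=\id$, interchanging $f$ and $g$ replaces $(A,B)$ by $(-B(-\,\cdot),-A(-\,\cdot))$. The runs of this pair are the negatives of the runs of $(B,A)$. Hence (iii) follows from Theorem~\ref{th-dr}(iii) and Remark~\ref{rem-admm}.
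\end{proof}

\begin{remark}
Each of the two properties can fail while the other one holds. Let $L=\id$. For $g=0$ we have $y^k=0$, and the classical method is the proximal point algorithm for $f$. For $g=\delta_{\{0\}}$ we have $z^k=0$, and it is the proximal point algorithm for $f^*(-\,\cdot)$. The example of \cite{guler} applies in both cases. We stress that Theorem~\ref{main} concerns convergence from \emph{all} starting points. It does not compare two runs with the same starting point, nor rates of convergence.
\end{remark}

\section{Two counterexamples}\label{sec-ex}

The fact that $A$ and $B$ are subdifferentials was used only in \eqref{scale} and its counterpart for $A$. We show that it cannot be dispensed with, and that $\gamma$ cannot be replaced by separate penalty parameters for two blocks of constraints. As in the examples of \cite{baillon,hundal}, a unit vector is turned through one coordinate plane after another. We couple two copies of such a motion by a friction, which is inactive only if they move at the same speed.

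Let $\theta=1/8$, and let $K$ be the cone of nonnegative sequences in $\ell^2$, indexed by $n\geq1$. Define the bounded skew operator
$$(W\xi)_n=\theta^n\xi_{n+1}-\theta^{n-1}\xi_{n-1}\qquad(\xi_0:=0).$$
On $\GG=\ell^2\times\ell^2$ consider, for $c>0$,
$$h(\xi,\zeta)=\delta_K(\xi)+\delta_K(\zeta)+\frac12\sum_n\theta^n(\xi_n-\zeta_n)^2,\qquad P_c(\xi,\zeta)=(W\xi,cW\zeta)+\partial h(\xi,\zeta).$$
The operator $P_c$ is maximally monotone and $0\in P_c0$. The elements of $N_K(\xi)$ are the nonpositive sequences in $\ell^2$ that vanish wherever $\xi_n>0$.

\begin{lemma}\label{wave}
There is a Lipschitz curve $\xi:[0,+\infty)\to K$ such that $-\dot\xi\in W\xi+N_K(\xi)$ almost everywhere, $\dot\xi\in\LL^2$, $\|\xi(t)\|=1$ for all $t$, and $\xi(t)\rightharpoonup0$.
\end{lemma}

\begin{proof}
Since $W+N_K$ is maximally monotone, the inclusion has a Lipschitz solution with values in $K$ and $\xi(0)=(1,0,0,\dots)$ \cite[Th\'eor\`eme 3.1]{brezis}. Almost everywhere we have $\dot\xi_n\geq-(W\xi)_n$, with equality where $\xi_n>0$, while $\dot\xi_n=0$ where $\xi_n=0$. Consequently $\|\xi\|=1$ and
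\begin{equation}\label{flux}
\frac d{dt}\sum_{i>n}\xi_i^2=2\theta^n\xi_n\xi_{n+1}\leq\theta^n.
\end{equation}
Put $\tau_0=0$ and $\tau_n=4\theta^{-n}$ for $n\geq1$. We claim that $\xi_n=0$ on $[\tau_n,+\infty)$. Suppose that this holds for all smaller indices. Then $\xi_n$ is nonincreasing after time $\tau_{n-1}$, and \eqref{flux} gives $\xi_n(\tau_{n-1})^2\geq1-4\theta=1/2$.

Let $\tau=\tau_{n-1}+\pi\theta^{-n}$, which is smaller than $\tau_n$, and assume that $\xi_n(\tau)>0$. With $\omega=\theta^n(t-\tau_{n-1})$, we have on $[\tau_{n-1},\tau]$
$$\frac d{dt}(\xi_n\cos\omega+\xi_{n+1}\sin\omega)=(\dot\xi_{n+1}-\theta^n\xi_n)\sin\omega\geq-\theta^{n+1}\sin\omega.$$
Integration gives $\xi_n(\tau)+\xi_n(\tau_{n-1})\leq2\theta=1/4$, a contradiction. This proves the claim, and with it $\xi(t)\rightharpoonup0$. It also gives $\|\dot\xi\|\leq2\theta^n$ on $[\tau_{n-1},\tau_n]$, whence $\int_0^\infty\|\dot\xi\|^2\leq16\sum_n\theta^n$.
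\end{proof}

\begin{lemma}\label{friction}
Let $M(\xi,\zeta)=(\xi,(m_n\zeta_n)_n)$, where the $m_n$ take finitely many positive values, all different from $c$. Let $\gamma>0$, and let $(y^k),(v^k)$ be bounded sequences in $\GG$ such that
\begin{equation}\label{incl}
M(y^k-y^{k+1})\in\gamma P_cv^k\quad\forall k\geq1,\qquad\sum_k\big(\|y^k-v^k\|^2+\|y^{k+1}-v^k\|^2\big)<+\infty.
\end{equation}
Then $\liminf_k\|v^k\|=0$.
\end{lemma}

\begin{proof}
Write $v^k=(\xi^k,\zeta^k)\in K\times K$ and $y^k=(\hat\xi^k,\hat\zeta^k)$, and let $v^k_n,y^k_n\in\R^2$ be their $n$-th coordinates. The numbers
$$\rho_n=|y^1_n|^2+\sum_k\big(|y^k_n-v^k_n|^2+|y^{k+1}_n-v^k_n|^2\big)$$
are summable. Multiply the two $n$-th coordinates of the inclusion by $\xi^k_n$ and $\zeta^k_n$, respectively; this removes the normal cones. Sum over $k<N$ and use $2b(s-s')=s^2-s'^2-(s-b)^2+(s'-b)^2$. Uniformly in $n$ and $N$, we obtain
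\begin{align}
(\hat\xi^N_n)^2&=-2\gamma\sum_{k<N}\xi^k_n\big[(W\xi^k)_n+\theta^n(\xi^k_n-\zeta^k_n)\big]+O(\rho_n),\label{e1}\\
\frac{m_n}c(\hat\zeta^N_n)^2&=-2\gamma\sum_{k<N}\zeta^k_n\big[(W\zeta^k)_n-c^{-1}\theta^n(\xi^k_n-\zeta^k_n)\big]+O(\rho_n).\label{e2}
\end{align}
Add \eqref{e1} to $c$ times \eqref{e2} and sum over $n$. Since $W$ is skew, this shows that the numbers
$$\sigma_n=\theta^n\sum_k(\xi^k_n-\zeta^k_n)^2$$
are summable.

Let $\mathbb E_j$ denote the mean over $1\leq k\leq\theta^{-j}$. Note that $\mathbb E_j\|y^k-v^k\|^2\to0$ as $j\to+\infty$. We fix $i\geq1$ and estimate $\mathbb E_j|v^k_n|^2$ in three ranges of $n$, with constants independent of $i$ and $j$.

\emph{The range $n>j+i$.} By \eqref{e1} and \eqref{e2}, $|y^N_n|^2\leq C(N\theta^n+\rho_n)$. Therefore
$$\limsup_{j\to+\infty}\sum_{n>j+i}\mathbb E_j|v^k_n|^2\leq C\theta^i.$$

\emph{The range $|n-j|\leq i$.} Subtract \eqref{e2} from \eqref{e1}. For $N\leq\theta^{-j}$, the Cauchy--Schwarz inequality gives
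$$\Big|(\hat\xi^N_n)^2-\frac{m_n}c(\hat\zeta^N_n)^2\Big|\leq C\theta^n\sum_{k<N}\sum_{|l-n|\leq1}|\xi^k_l-\zeta^k_l|+C\rho_n\leq C\theta^{-i/2}\sum_{|l-n|\leq1}\sqrt{\sigma_l}+C\rho_n.$$
The right-hand side tends to zero as $j\to+\infty$, and so does $\mathbb E_j(\xi^k_n-\zeta^k_n)^2\leq\theta^{-i}\sigma_n$. Since $m_n/c$ stays away from $1$, we conclude that
\begin{equation}\label{middle}
\lim_{j\to+\infty}\sum_{|n-j|\leq i}\mathbb E_j|v^k_n|^2=0.
\end{equation}

\emph{The range $n<j-i$.} Let $b_n=\mathbb E_j(\xi^k_n+c\zeta^k_n)\geq0$. Add the two coordinates of index $n+1$ of the inclusion and apply $\mathbb E_j$. The left-hand side telescopes, the friction terms cancel, and the normal cone terms are nonpositive. Hence $-C\theta^j\leq\theta^{n+1}b_{n+2}-\theta^nb_n$, that is, $b_n\leq\theta b_{n+2}+C\theta^{j-n}$. Summation gives
$$(1-\theta)\sum_{n<j-i}b_n\leq b_{j-i}+b_{j-i+1}+C\theta^i.$$
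The first two terms on the right tend to zero by \eqref{middle}. Also $\mathbb E_j|v^k_n|^2\leq Cb_n$, since $(v^k)$ is bounded and nonnegative.

The three ranges together give $\limsup_j\mathbb E_j\|v^k\|^2\leq C\theta^i$. As $i$ is arbitrary, the lemma follows.
\end{proof}

\begin{theorem}\label{ex-mon}
For every nonempty countable set $E\subset(0,+\infty)$ there are maximally monotone operators $A,B$ on a separable Hilbert space, with $0\in A0\cap B0$, such that $(S_y)$ holds if and only if $\gamma\notin E$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th-dr} it suffices to consider classical runs. First let $E=\{1\}$. On $\ell^2\times\ell^2$ define the skew operator
$$B(\xi,\zeta)=\big(0,(-\zeta_2,\zeta_1,-\zeta_4,\zeta_3,\dots)\big)$$
and the maximally monotone operator $A=P_2-B$. The vectors $y=Yu$ and $v=Vu$ are characterized by
\begin{equation}\label{char}
u=(\id+\gamma B)y,\qquad(\id-\gamma B)(y-v)\in\gamma P_2v.
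\end{equation}
Along a classical run, $y^k-v^k=w^k-w^{k+1}=(\id+\gamma B)(y^k-y^{k+1})$. Together with Lemma~\ref{run}, this gives \eqref{incl} with $c=2$ and $M=\id-\gamma^2B^2$, that is, with $m_n=1+\gamma^2$. If $\gamma\neq1$, Lemma~\ref{friction} yields $\liminf_k\|w^k\|=0$. Since $\|w^k\|$ is nonincreasing, $w^k\to0$ and $y^k\to0$.

Let $\gamma=1$. With the curve of Lemma~\ref{wave}, put $v=(\xi,\xi)$, $p=(\id+B)v$ and $a=-\dot p\in\LL^2$. Then
$$(\id-B)a=(-\dot\xi,-2\dot\xi)\in P_2v.$$
By \eqref{char}, the function $u=(\id+B)(v+a)$ satisfies $Gu=a$, and clearly $u-p\in\LL^2$. Thus $p$ is a quasi-trajectory by Remark~\ref{rem-quasi}. Since $Yp=v$ does not converge strongly, $(S_y)$ fails by Theorem~\ref{th-dr}(i).

For a general $E$, take the Hilbert direct sum of the pairs $(A/e,B/e)$, $e\in E$. The sums are maximally monotone and their resolvents act componentwise. If $\gamma\in E$, then $(S_y)$ fails in one component. Otherwise the norm of every component of $w^k$ decreases to zero, so $w^k\to0$ by dominated convergence.
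\end{proof}

The second example is a convex problem. For $\beta>0$ let $L_\beta(\xi,\zeta)=(\xi,\beta\zeta)$. Using $L_\beta$ below amounts to multiplying the penalty parameter of the second block by $\beta^2$.

\begin{theorem}\label{ex-block}
There are $f,g\in\Gamma(\ell^2\times\ell^2)$, with $0\in\partial f(0)\cap\partial g(0)$ and $g\circ L_\beta=g$ for all $\beta>0$, that have the following property. The sequence $(x^k,y^k)$ of Algorithm~\ref{alg} with $L=L_\beta$ converges strongly for every starting point if and only if $\beta\neq1$.
\end{theorem}

\begin{proof}
Split $\GG=\GG_o\oplus\GG_e$ according to odd and even indices $n$, and write $x=x_o+x_e$ and $h(x)=h_o(x_o)+h_e(x_e)$. The operator $\mathbf W=W\times W$ maps each of the two subspaces into the other. Put
$$g=\delta_{\GG_o},\qquad f(x)=h_o(x_o)+h_e^*(x_e-\mathbf Wx_o).$$
The chain rule for the invertible map $x\mapsto(x_o,x_e-\mathbf Wx_o)$ shows that
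\begin{equation}\label{partial}
x^*\in\partial f(x)\iff x^*_o+x_e\in P_1(x_o+x^*_e).
\end{equation}
Thus $P_1$ is a partial inverse of $\partial f$ in the sense of Spingarn \cite{spingarn}.

By Theorem~\ref{main} we may consider classical runs with $\gamma=1$. They satisfy $z^k=w^k_o$, $y^k=w^k_e$ and
$$z^{k+1}=Lx^k_o,\qquad y^{k+1}=y^k+Lx^k_e=v^k_e,\qquad v^k_o=z^{k+1}-z^k.$$
Put $r^k=L^{-1}z^k-Ly^k$; the vector $r^1$ is arbitrary. By \eqref{partial}, the inclusion $-Lv^k\in\partial f(x^k)$ becomes
$$M(r^k-r^{k+1})\in P_1r^{k+1},$$
where $m_n=\beta^2$ for odd $n$ and $m_n=\beta^{-2}$ for even $n$. With $\|r\|_M^2=\la Mr,r\ra$, monotonicity gives
$$\|r^{k+1}\|_M^2+\|r^k-r^{k+1}\|_M^2\leq\|r^k\|_M^2.$$
If $\beta\neq1$, Lemma~\ref{friction} applies to the sequences $(r^k)$ and $(r^{k+1})$. Hence $r^k\to0$, and so $(x^k,y^k)\to0$.

If $\beta=1$, then $(r^k)$ is an arbitrary classical run for the pair $(P_1,0)$. For this pair, $p=(\xi,\xi)$ is a quasi-trajectory, because $a=-\dot p\in P_1p$ means that $a=G(p+a)$. By Theorem~\ref{th-dr}(i), some sequence $(r^k)$ does not converge strongly. The same is then true of $(x^k,y^k)$.
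\end{proof}

\section{The case of a finite sum of convex functions}

We end by comparing the methods that \cite{bc} provides for a sum of functions.

\begin{problem}\label{pb-sum}
Let $m\geq2$ and $f_1,\dots,f_m\in\Gamma(\HH)$. We consider the minimization of $\sum_{i=1}^mf_i$, assuming that $0\in\sum_{i=1}^m\partial f_i(\ol x)$ for some $\ol x\in\HH$.
\end{problem}

Let $D$ be the diagonal of $\HH^m$ and $\mathbf f(x_1,\dots,x_m)=\sum_if_i(x_i)$. Algorithm~\ref{alg} with $L=\id$ can be applied to the following pairs $(f,g)$:
$$\text{(I)}\ \ (\mathbf f,\delta_D),\qquad\text{(II)}\ \ (\delta_D,\mathbf f),\qquad\text{(III)}\ \ (f_1,f_2),\ \text{if }m=2.$$
The first two choices give the algorithms of \cite[Section 4]{bc}. For equal parameters they are related by the reflection in $D$, as in \cite{bm}. The third one avoids the product space.

\begin{theorem}
In Problem~\ref{pb-sum}, suppose that for one of these methods and one admissible choice of parameters the primal iterates converge strongly from every starting point. Then this holds for each of the methods and all admissible parameters. The same is true of the multipliers.
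\end{theorem}

\begin{proof}
By Theorem~\ref{main}, it remains to compare the classical runs of (I) and (III) for $m=2$ and $\gamma=1$. By Remark~\ref{rem-norm} we may assume that $0\in\partial f_1(0)\cap\partial f_2(0)$. Objects belonging to (I) are printed in bold. With $R_i=2\prox_{f_i}-\id$ we have
$$Gw=\tfrac12(w-R_1R_2w),\qquad\mathbf G(w_1,w_2)=\tfrac12(w_1-R_1w_2,\ w_2-R_2w_1).$$
The maps $\mathbf Y$ and $\mathbf Z$ are the projections onto $D^\perp$ and $D$.

Take a classical run of (III), and put $\mathbf p^k=(w^k,R_2w^k)$ and $\mathbf u^k=(w^{k+1},R_2w^k)$. Then $\mathbf G\mathbf u^k=\frac12(\mathbf p^k-\mathbf p^{k+1})$, and both this sequence and $\mathbf u^k-\mathbf p^k$ are square summable. By Remark~\ref{rem-quasi}, the affine interpolation of $(\mathbf p^k)$ with time step $2$ is a quasi-trajectory for (I). Moreover,
$$\mathbf Y\mathbf p^k=(y^k,-y^k),\qquad\mathbf Z\mathbf p^k=(z^k,z^k).$$
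By Theorem~\ref{th-dr}(i), each of $(S_y)$ and $(S_z)$ passes from (I) to (III).

Conversely, take a classical run $(w_1^k,w_2^k)$ of (I), and put
$$z^k=\prox_{f_2}w_1^k,\qquad y^k=w_1^k-z^k,\qquad x^k=\prox_{f_1}w_2^k,\qquad v^k=x^k-w_2^k.$$
For the operators of (III) we have $z^k\in By^k$ and $-x^k\in Av^k$. Furthermore, $\mathbf x^k=(x^k,z^k)$, $\mathbf v^k=(v^k,-y^k)$ and
$$w_1^{k+1}=\tfrac12(w_1^k+x^k+v^k),\qquad w_2^{k+1}=\tfrac12(w_2^k+z^k-y^k).$$
By Lemma~\ref{run}, the nonnegative numbers $\la y^k,z^k\ra$ and $\la v^k,-x^k\ra$ are summable. Let $\tilde y^k,\tilde z^k$ be the averages of $y^k,z^k$ formed as in \eqref{avg}, and set
$$e^k=\tilde z^k-\tilde y^k-w_2^k,\quad d^k=\tilde y^k+\tilde z^k-w_1^k,\quad p^k=w_1^k+\tfrac12d^k,\quad a^k=\tfrac12(\tilde y^k-v^k+\tilde z^k-x^k).$$
Direct computation gives
\begin{gather*}
e^{k+1}=\tfrac12e^k,\qquad d^{k+1}=a^k=\tfrac12d^k+w_1^k-w_1^{k+1},\qquad p^k-p^{k+1}=\tfrac12a^k,\\
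\tilde y^k-v^k-a^k=-\tfrac12e^k,\qquad\tilde z^k-x^k-a^k=\tfrac12e^k,\qquad\tilde y^k+\tilde z^k-p^k=\tfrac12d^k.
\end{gather*}
In particular, $(d^k)$ and $(a^k)$ are square summable. Thus (a) and (b) of Lemma~\ref{crit} hold for the values $\tilde y^k,\tilde z^k,v^k,x^k,a^k$ and the affine interpolation of $(p^k)$ with time step $1/2$. Condition (c) follows from the convexity of $F_B$, as in \eqref{avg-fitz}.

If (III) has property $(S_y)$, then $(\tilde y^k)$ converges strongly by Theorem~\ref{th-dr}(i) and Lemma~\ref{crit}, and so does $y^k=2\tilde y^{k+1}-\tilde y^k$. Since $\mathbf y^k\in D^\perp$ and $\mathbf y^k-\mathbf v^k\to0$, the multipliers $\mathbf y^k$ converge strongly. Likewise, property $(S_z)$ for (III) makes $(z^k)$ converge strongly. Since $\mathbf z^k\in D$ and $\mathbf z^k-\mathbf x^k\to0$, the primal iterates $\mathbf x^k$ then converge strongly.
\end{proof}

\end{document}
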